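# Online Dynamic Programming at the Cost of Offline Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning of the solutions of a min-sum dynamic program has so far required a choice between speed and regret. Expanded Hedge and Follow the Perturbed Leader (FPL) spend linear time per trial, but their regret bounds exceed that of Component Hedge by up to $\sqrt D$, where $D$ is the size of a solution. Component Hedge needs a relative entropy projection in every trial. We show that this choice is unnecessary, up to a factor $\log D$. For every min-sum recurrence with $|M|$ multiedges, we give an algorithm that takes linear time per trial and has regret
$$O\big(\log D\,\sqrt{L^*D\log|M|}+D\log^2\!D\,\log|M|\big),$$
where $L^*$ is the loss of the best solution. When the solutions are bit vectors, the algorithm is FPL itself, with one call to the offline solver per trial. The only change is that the sizes of the perturbations follow the tick marks of a ruler. For such programs the same bound also pays for every changed component, and the method attains the minimax semi-bandit regret up to logarithms. Finally, we prove that i.i.d. continuous perturbations must lose a power of $D$, and that every fixed perturbation distribution must lose a factor of order $\sqrt{\log D}$.

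## 1. Introduction

Suppose that one dynamic program has to be solved in each of $T$ trials, and that its costs are revealed only after a solution has been chosen. A learner has two concerns. The first is its *regret*, the amount by which its expected total loss exceeds the total loss $L^*$ of the best fixed solution. The second is its time per trial, which ideally is that of the offline algorithm.

The basic example is a directed acyclic graph (DAG) whose source-to-sink paths have at most $D$ edges, each with a loss in $[0,1]$. Offline, one sweep of the recurrence
$$\mathrm{OPT}(v)=\min_{(v,u)}\{\ell_{(v,u)}+\mathrm{OPT}(u)\}$$
finds the best path. Online, *Expanded Hedge* (EH) of Takimoto and Warmuth (2003) and *Follow the Perturbed Leader* (FPL) of Kalai and Vempala (2005) need a constant number of sweeps per trial. Ignoring logarithms, their regret is $D\sqrt{L^*}$. *Component Hedge* (CH) of Koolen et al. (2010) has the optimal regret $\sqrt{DL^*}$, but solves a convex program in each trial.

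Rahmanian et al. (2017) extended EH and CH to all min-sum recurrences by encoding solutions as *multipaths*, and the same trade-off appears there. Take Binary Search Trees (BSTs) on $n$ keys. EH runs in the $O(n^3)$ time of the recurrence and guarantees regret $O(n\sqrt{L^*})$. CH guarantees $O(\sqrt{L^*n\log n})$, using an iterative projection whose linear convergence is left open. FPL comes last in their comparison.

We show that FPL comes within a factor $\log D$ of the CH bound once its perturbation reflects the structure of the recurrence. In a layered DAG, we multiply the noise in layer $i$ by the largest power of two dividing $i$:
$$1,\,2,\,1,\,4,\,1,\,2,\,1,\,8,\,1,\,2,\,1,\,4,\,1,\,2,\,1,\dots$$
Along any path these scales add up to only $O(D\log D)$. Yet each edge of the leading path lies in $O(\log D)$ nested segments whose end edges carry noise proportional to the segment's length. A small relative increase of the noise on those few edges keeps the given edge in the leader for another trial. The usual analysis keeps all $D$ edges at once, which is the source of its extra $\sqrt D$.

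**Paper Outline.** Section 2 reviews the existing algorithms. Section 3 defines the ruler perturbation and analyzes FPL for bit-vector multipaths, including switching costs and semi-bandit feedback. Section 4 obtains the same regret in linear time for arbitrary multipaths. Section 5 proves the lower bounds, Section 6 gives applications, and Section 7 concludes.

## 2. Background

Here $M$ is the set of edges or multiedges, losses lie in $[0,1]$, and solutions are bit vectors with at most $D$ ones. Learning rates are tuned using $L^*$.

### 2.1 Expanded Hedge and Component Hedge

EH keeps exponential weights on all $\mathcal N$ solutions in product form. CH keeps a point in their convex hull, updates it multiplicatively, and projects it back.

**Theorem 1 (Takimoto and Warmuth, 2003; Koolen et al., 2010; Rahmanian et al., 2017).**
$$\mathcal R_{\rm EH}\le\sqrt{2L^*D\log\mathcal N}+D\log\mathcal N,\qquad \mathcal R_{\rm CH}\le\sqrt{2L^*D\log|M|}+D\log|M|.$$

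The quantity $\log\mathcal N$ can be of order $D\log|M|$, and Audibert et al. (2014) showed that exponential weights can really lose the resulting factor $\sqrt D$. In the different model where whole solutions have bounded loss, Hedge is nearly optimal (Fan et al., 2025).

For ordinary DAGs, the projection of CH is a convex flow problem, which the method of Chen et al. (2022) approximates in almost-linear time. For recurrences with two or more subproblems per step, it is no longer a network flow problem. General sublinear rates for iterative projections are given by Peyré (2026).

### 2.2 Follow the Perturbed Leader

FPL adds noise to the cumulative losses and calls the offline solver.

**Theorem 2 (Neu and Bartók, 2016).** *With i.i.d. exponential noise,*
$$\mathcal R_{\rm FPL}=O\big(D\sqrt{L^*\log|M|}+D^2\log|M|\big).$$
*If only the losses of the chosen components are observed (semi-bandit feedback), FPL with geometric resampling has regret $O(D\sqrt{|M|T\log|M|})$.*

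The minimax semi-bandit regret is $\Theta(\sqrt{D|M|T})$ (Audibert et al., 2014), so both bounds lose about $\sqrt D$. Cohen and Hazan (2015) proved that a large class of log-concave perturbations is suboptimal. The semi-bandit gap has been closed up to logarithms for $k$-sets (Zhan et al., 2025). To our knowledge, no perturbation was known to close either gap for paths in a general DAG.

**Remark.** Several of our ingredients have earlier sources.

- Shifting exponential noise is the argument of Kalai and Vempala (2005).
- Our critical multiedges adapt the critical vertices used in tree contraction (Gazit et al., 1988).
- Weights placed recursively on middle layers appear in work on isolating paths (van Melkebeek and Prakriya, 2019).
- Kumabe and Yoshida (2022, 2023) obtain stable approximation algorithms for dynamic programs and shortest paths by recursively sampling pivots.
- Section 4 composes learners in the manner of counterfactual regret minimization (Zinkevich et al., 2007).

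## 3. Learning Multipaths

**Definition 3 (Multi-DAG).** A *multi-DAG* has nodes $V$, a source $s$, and multiedges $M$. A multiedge $m=(v,U)$ *leaves* $v$ and has the *children* $U\subseteq V$. The child relation is acyclic, and every node is reachable from $s$. A node that no multiedge leaves is a *sink*. We allow parallel multiedges and assume $|M|\ge3$. The *size* of the multi-DAG is $\sum_{(v,U)\in M}(1+|U|)$.

**Definition 4 (Multipath).** The *derivation* from a sink is empty. A derivation from any other node $v$ consists of a multiedge $(v,U)$ and one derivation from each $u\in U$. We view it as a rooted tree whose vertices are occurrences of multiedges. A *multipath* $\pi\in\mathbb N^M$ is the count vector of a derivation from $s$. The multi-DAG is *simple* if all multipaths are bit vectors.

Every ordinary DAG is simple. In a simple multi-DAG, no derivation from $s$ visits a non-sink twice, since it could otherwise use the same multiedge at both visits. We may therefore treat a multipath as a vector, a set or a tree. For a vector $a$ and a set $B$, write $a(B)=\sum_{m\in B}a_m$.

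For any real costs $C$, the recurrence
$$\mathrm{OPT}(v)=\min_{m=(v,U)}\Big\{C_m+\sum_{u\in U}\mathrm{OPT}(u)\Big\},\qquad \mathrm{OPT}(\text{sink})=0,$$
minimizes $\pi\cdot C$ in time linear in the size. We count arithmetic operations and random draws at unit cost. Ties are broken by a fixed order on the solutions. A fixed preference among the multiedges at each node gives such an order, namely a lexicographic one.

**Multipath Learning Problem.** Each multiedge has a known integer *range* $r_m\ge0$. The standard case is $r_m=1$. In trial $t$ the learner picks a multipath $\pi_t$, sees losses $\ell_{t,m}\in[0,r_m]$, and pays $\pi_t\cdot\ell_t$. The loss sequence is arbitrary and fixed in advance. Put $L_t=\sum_{i\le t}\ell_i$ and $L^*=\min_\pi\pi\cdot L_T$. For a learning rate $\eta>0$, define
$$D=\max_\pi\pi\cdot r\ge 1,\qquad K=\lfloor\log_2D\rfloor+1,\qquad \varepsilon=8K\eta,\qquad \Gamma=8K(K+1)D\ln|M|.$$

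### 3.1 The Ruler of a Multi-DAG

Let $\omega(v)$ be the largest total range of a derivation from $v$. Then $\omega$ vanishes at sinks, $\omega(v)\le\omega(s)=D$, and
$$\omega(v)\ge r_m+\sum_{u\in U}\omega(u)\qquad\text{for every }m=(v,U).\tag{1}$$

**Definition 5 (Ruler).** A multiedge $m=(v,U)$ is *$j$-critical*, for $j\ge0$, if the interval
$$\Big(\max_{u\in U}\omega(u),\ \omega(v)\Big]$$
contains a multiple of $2^j$. An empty maximum is $0$. The *level* $\lambda(m)$ is the largest such $j$, and the *scale* is $\sigma_m=2^{\lambda(m)}$. If there is no such $j$, put $\lambda(m)=-1$ and $\sigma_m=0$.

Thus $m$ is $j$-critical exactly when $j\le\lambda(m)$. We always have $\lambda(m)<K$ and $\sigma_m\le D$, and $r_m>0$ implies $\sigma_m>0$. The scales are computed once, before the first trial.

**Lemma 6.** *Every multipath satisfies $\pi\cdot\sigma\le(K+1)D$.*

**Proof.** Fix $j$ and let $q(v)=\lfloor\omega(v)/2^j\rfloor$. By (1), $q(v)\ge\sum_{u\in U}q(u)$. A derivation from a node with $q(v)=0$ has no $j$-critical multiedge. We show by induction that otherwise it has at most $2q(v)-1$ such occurrences. Consider its first multiedge.

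- If no child has $q>0$, the count is $1$.
- If exactly one child $u$ has $q(u)>0$, the count is at most $2q(u)-1+\mathbf 1[q(v)>q(u)]$.
- If two or more children have $q>0$, the count is at most $1+2\sum_uq(u)-2$.

Each of these is at most $2q(v)-1$. Hence $\pi$ has at most $2D/2^j$ occurrences of $j$-critical multiedges. Since $2^\lambda=1+\sum_{j=1}^{\lambda}2^{j-1}$, we get $\pi\cdot\sigma\le2D+(K-1)D$. ∎

For the rest of Section 3, the multi-DAG is simple. Delete the $j$-critical multiedges from the tree of a multipath $\pi$. We call the remaining components the *$j$-blocks* of $\pi$. The *boundary* $\partial B$ of a block $B$ is the set of deleted multiedges adjacent to it. The only $K$-block is $\pi$ itself.

**Lemma 7.** *Let $B$ be a $j$-block whose top multiedge leaves $v$. Then $B$ is either the subtree of $\pi$ at $v$, or that subtree with the subtree at one further node $w$ removed. In particular $|\partial B|\le2$. Moreover $r(B)<2^j$.*

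**Proof.** Use $q$ as above. If $q(v)=0$, nothing below $v$ is $j$-critical. So $B$ is the whole subtree, and $r(B)\le\omega(v)<2^j$.

Now let $q(v)>0$. A multiedge that leaves $v$ and is not $j$-critical has a child with the same value of $q$. All its other children have $q=0$, so their subtrees lie in $B$. Follow the distinguished child repeatedly. Sinks have $q=0$, so we reach a node $w$ with $q(w)=q(v)$ whose multiedge in $\pi$ is $j$-critical. This gives the stated form. Summing (1) from $v$ down to $w$ gives $r(B)\le\omega(v)-\omega(w)<2^j$. ∎

### 3.2 Follow the Perturbed Leader on Multipaths

Let $Z_m$, $m\in M$, be independent exponential variables of mean one, and let $c=\ln|M|$. For $L\in\mathbb R^M$, define the perturbation, the leader and its mean by
$$X_m=\frac{\sigma_m(c-Z_m)}{\eta},\qquad \Pi(L,Z)=\arg\min_\pi\ \pi\cdot(L+X),\qquad x(L)=\mathbb E\,\Pi(L,Z).$$

**Ruler FPL** predicts with $\pi_t=\Pi(L_{t-1},Z)$. The vector $Z$ may be drawn once or afresh in each trial, and the expected loss is the same.

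The next lemma is the main step. It bounds the chance that one given multiedge drops out of the leader.

**Lemma 8 (Stability).** *Let $L\in\mathbb R^M$ and $\ell\in\mathbb R_{\ge0}^M$. Suppose that $\Pi(L,Z)=\pi$ has positive probability, and let $m\in\pi$ have $\sigma_m>0$. For $\lambda(m)<j\le K$, let $B_j$ be the $j$-block of $\pi$ containing $m$. Then*
$$\Pr\big[m\in\Pi(L+\ell,Z)\ \big|\ \Pi(L,Z)=\pi\big]\ \ge\ \exp\Big(-4\eta\sum_{j=\lambda(m)+1}^{K}\frac{\ell(B_j)}{2^j}\Big).$$

**Proof.** The blocks $B_j$ increase with $j$. Let
$$S=\{m\}\cup\bigcup_{j>\lambda(m)}\partial B_j\ \subseteq\ \pi .$$
Suppose that $e\in\partial B_j$ has level $i$. Then $i\ge j$, so $e$ is adjacent to $B_i$. It is $i$-critical and not $(i+1)$-critical, so $e\in\partial B_i$ and $e\in B_{i+1}$. It follows that $S$ has at most two elements of each level, and that $e\in B_{\lambda(e)+1}$ for every $e\in S$, including $e=m$.

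Fix $\xi>0$. Define a bonus vector by $b_e=\ell(B_{\lambda(e)+1})+\xi$ for $e\in S$, and $b_e=0$ elsewhere. Let $C$ be any cost vector whose leader is $\pi$.

*Claim 1: the leader for $C-b$ is still $\pi$.* Multipaths are bit vectors and $S\subseteq\pi$. So no multipath collects more bonus than $\pi$, and no new tie with $\pi$ is created.

*Claim 2: every minimizer $\pi'$ for $C+\ell-b$ contains $S$.* Suppose not, and choose $e\in S\setminus\pi'$ of the largest level. Put $B=B_{\lambda(e)+1}$. The elements of $\partial B$ belong to $S$ and have larger level than $e$, so they lie in $\pi'$. Hence $\pi'$ visits the nodes $v$ and, if present, $w$ of Lemma 7.

The node $w$ lies below $v$ in $\pi'$ too. Otherwise, replacing the subtree of $\pi'$ at $v$ by that of $\pi$ would produce a multipath that uses the multiedge of $\pi$ at $w$ twice.

Let $B'$ be the subtree of $\pi'$ at $v$, with the subtree at $w$ removed if $w$ is present. Both $\pi-B+B'$ and $\pi'-B'+B$ are multipaths. Optimality of $\pi$ gives $C(B)\le C(B')$. Since $\pi-B+B'$ is a bit vector, $B'$ is disjoint from $\pi\setminus B$. So $S\cap B'\subseteq B\setminus\{e\}$, and $b(B)\ge b(B')+b_e$. Therefore
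$$(C+\ell-b)(B)\ \le\ C(B')-b(B')+\ell(B)-b_e\ <\ (C+\ell-b)(B').$$
Thus $\pi'-B'+B$ is cheaper than $\pi'$, a contradiction.

Now set $\delta_e=\eta b_e/\sigma_e$ on $S$, and $\delta_e=0$ elsewhere. Replacing $Z$ by $Z+\delta$ subtracts $b$ from the perturbed costs. Let $A=\{z\ge0:\Pi(L,z)=\pi\}$. By the two claims, every $z\in A+\delta$ satisfies both $\Pi(L,z)=\pi$ and $m\in\Pi(L+\ell,z)$. The exponential density gives
$$\Pr[Z\in A+\delta]=e^{-\|\delta\|_1}\Pr[Z\in A],\qquad \|\delta\|_1\le\sum_{j=\lambda(m)+1}^K\frac{2\eta\,(\ell(B_j)+\xi)}{2^{j-1}}.$$
Letting $\xi\to0$ completes the proof. ∎

We record two consequences. First, if $0\le\ell\le r$, then $\ell(B_j)<2^j$ by Lemma 7. So whenever $\sigma_m>0$,
$$x_m(L+\ell)\ \ge\ e^{-4\eta(K-\lambda(m))}\,x_m(L).\tag{2}$$
Second, let $\ell\ge0$ be arbitrary, and let $a\ge0$ vanish wherever $\sigma$ does. Apply $1-e^{-y}\le y$ and sum over $m$ with weights $a_m$. This gives
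$$\mathbb E\,a\big(\Pi(L,Z)\setminus\Pi(L+\ell,Z)\big)\ \le\ 4\eta\,\mathbb E\sum_{j=1}^K\sum_{B}\frac{a(B)\,\ell(B)}{2^j},\tag{3}$$
where $B$ ranges over the $j$-blocks of $\Pi(L,Z)$.

**Lemma 9 (Be the leader).** *For any real loss vectors and any multipath $\pi$,*
$$\sum_{t=1}^Tx(L_t)\cdot\ell_t\ \le\ \pi\cdot L_T+\frac{(c-1)\,\pi\cdot\sigma+D}{\eta}\ \le\ \pi\cdot L_T+\frac\Gamma\varepsilon .$$
*The first inequality holds for every offset $c\ge\ln|M|$.*

**Proof.** Fix $Z$ and let $\Phi_t=\min_\rho\rho\cdot(L_t+X)$. Then $\Pi(L_t,Z)\cdot\ell_t\le\Phi_t-\Phi_{t-1}$. Also
$$\Phi_T\le\pi\cdot(L_T+X),\qquad -\Phi_0\le\frac1\eta\sum_m\sigma_m(Z_m-c)_+ .$$
Sum over $t$ and take expectations, using $\mathbb EZ_m=1$, $\mathbb E(Z_m-c)_+=e^{-c}\le1/|M|$ and $\sigma_m\le D$. This proves the first inequality. The second follows from Lemma 6 and $c>1$. ∎

**Regret Bound.** Given an upper bound $\bar L\ge L^*$ with $\bar L>0$, the *tuned* learning rate is defined by $\varepsilon=\min\{1,\sqrt{\Gamma/(2\bar L)}\}$. The choice $\bar L=TD$ is always valid.

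**Theorem 10.** *On every simple multi-DAG, Ruler FPL makes one call to the offline solver per trial, and*
$$\mathbb E\sum_t\pi_t\cdot\ell_t\ \le\ e^{\varepsilon}\Big(L^*+\frac\Gamma\varepsilon\Big).\tag{4}$$
*With the tuned learning rate, its regret is at most*
$$\sqrt{8\bar L\Gamma}+3\Gamma=O\big(K\sqrt{\bar LD\log|M|}+K^2D\log|M|\big).$$

**Proof.** Only multiedges with $\sigma_m>0$ carry loss. So (2) gives $x(L_{t-1})\cdot\ell_t\le e^\varepsilon x(L_t)\cdot\ell_t$, and Lemma 9 gives (4). For $\varepsilon\le1$ we have $e^\varepsilon\le1+2\varepsilon$, so the regret is at most $2\varepsilon\bar L+\Gamma/\varepsilon+2\Gamma$. Substitute the tuned value. ∎

**Remark (Gains).** For gains $g_t\in[0,r]$, run the algorithm on $\ell_t=-g_t$. Applying (2) with $L=L_t$ and $\ell=g_t$ gives $x(L_{t-1})\cdot g_t\ge e^{-\varepsilon}x(L_t)\cdot g_t$. By Lemma 9, the expected gain is at least $e^{-\varepsilon}(G^*-\Gamma/\varepsilon)$, where $G^*$ is the best total gain. With $\varepsilon=\sqrt{\Gamma/G^*}$, the regret is at most $2\sqrt{G^*\Gamma}$.

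### 3.3 Switching Costs and Semi-Bandit Feedback

A solution may be a data structure or a route that is costly to modify. Ruler FPL changes few components at a time.

**Theorem 11.** *If $Z$ is drawn once and the learning rate is tuned, then*
$$\mathbb E\sum_{t=1}^T r(\pi_t\setminus\pi_{t+1})\ \le\ 2\sqrt{\bar L\Gamma}+3\Gamma .$$

**Proof.** Apply (3) with $a=r$. We have $r(B)<2^j$, and the $j$-blocks are disjoint. So the expected cost in trial $t$ is at most $4\eta K\,\mathbb E[\pi_t\cdot\ell_t]$. By (4), the total is at most $\varepsilon e^\varepsilon(\bar L+\Gamma/\varepsilon)\le e(\sqrt{\bar L\Gamma/2}+\Gamma)$. ∎

Now let $r_m=1$ for all $m$, and suppose the learner sees $\ell_{t,m}$ only for $m\in\pi_t$. We use the geometric resampling of Neu and Bartók (2016). The learner plays $\pi_t=\Pi(\hat L_{t-1},Z)$ with fresh noise, where $\hat L_{t-1}$ is the sum of its earlier estimates. It then draws independent copies of this leader until every $m\in\pi_t$ has reappeared. If $m$ first appears in copy number $N_m$, the estimate is $\hat\ell_{t,m}=\pi_{t,m}N_m\ell_{t,m}$.

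**Theorem 12.** *With $\varepsilon=\sqrt{\Gamma/(|M|T)}$, this algorithm has regret at most*
$$2\sqrt{\Gamma|M|T}=O\big(K\sqrt{D|M|T\log|M|}\big).$$
*In expectation it makes at most $|M|+1$ calls to the offline solver per trial.*

**Proof.** Write $x_t=x(\hat L_{t-1})$. Apply (3) with $a=\ell=\hat\ell_t$. A $j$-block has fewer than $2^j$ elements, so $\hat\ell_t(B)^2\le2^j\sum_{m\in B}\hat\ell_{t,m}^2$. Together with Lemma 9, this gives for every multipath $\pi$
$$\sum_t(x_t-\pi)\cdot\hat\ell_t\ \le\ \frac\Gamma\varepsilon+\frac\varepsilon2\sum_t\sum_mx_{t,m}\hat\ell_{t,m}^2 .$$
Each $x_{t,m}$ is positive, because $m$ lies on some multipath and $Z_m$ is unbounded. Given the past, $N_m$ is geometric with mean $1/x_{t,m}$ and independent of $\pi_t$. So $\hat\ell_{t,m}$ has conditional mean $\ell_{t,m}$ and conditional second moment at most $2/x_{t,m}$. Taking expectations bounds the regret by $\Gamma/\varepsilon+\varepsilon|M|T$. The expected number of copies is at most $\mathbb E\sum_m\pi_{t,m}N_m=|M|$. ∎

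## 4. Online Dynamic Programming with Arbitrary Multipaths

In a general recurrence, one solution can use a subproblem many times. A bonus may then attract the leader to a solution that collects it more often, and Claim 1 fails. We avoid this by cutting the multi-DAG into ordinary DAGs.

Nodes with $\omega(v)=0$ never lead to any loss, and we fix their choices arbitrarily. Every other node has a *class* $\lfloor\log_2\omega(v)\rfloor\in\{0,\dots,K-1\}$. By (1), a multiedge $(v,U)$ has at most one child in the class of $v$. Call that child *heavy* and the others *light*.

Let $\mathcal G_k$ be the DAG on the nodes of class $k$ and a new sink $\bot$, with $\omega(\bot)=0$. A multiedge $m$ leaving a node $v$ of class $k$ becomes an edge from $v$ to $h(m)$. Here $h(m)$ is the heavy child of $m$, or $\bot$ if there is none. Give this edge the range $r'_m=\omega(v)-\omega(h(m))$.

Every path from $v$ to $\bot$ then has total range $\omega(v)$, and each edge has the same level in $\mathcal G_k$ as in the multi-DAG. Indeed, if $m$ has a heavy child, its interval in Definition 5 is unchanged. Otherwise its level is $k$ in both graphs. Define the discount
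$$\gamma_m=\exp\big(-4\eta\,(k+1-\lambda(m))\big).$$

The algorithm keeps cumulative surrogate losses $\tilde L_m$, initially zero. Each trial has two steps.

1. **Prediction.** Draw a fresh perturbation $X$. In every $\mathcal G_k$, compute shortest paths to $\bot$ for the costs $\tilde L+X$. Let $m(v)$ be the first edge of the path from $v$. Predict with the multipath that uses $m(v)$ at every visit to $v$.
2. **Update.** Put $y_u=0$ whenever $\omega(u)=0$. Working upward from the sinks, compute
$$\tilde\ell_m=\ell_m+\sum_{u\text{ light child of }m}y_u\quad\text{for all }m,\qquad y_v=\gamma_{m(v)}\tilde\ell_{m(v)}+y_{h(m(v))}.$$
Add $\tilde\ell$ to $\tilde L$.

The shortest paths, the count vector of the prediction, and the update take one sweep each.

**Theorem 13.** *On every multi-DAG, this algorithm takes time linear in the size per trial and satisfies (4). With the tuned learning rate, its regret is at most $\sqrt{8\bar L\Gamma}+3\Gamma$.*

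**Proof.** Induction using (1) shows that $0\le y_v\le\omega(v)$ and $0\le\tilde\ell_m\le r'_m$. Put $Y_v=\mathbb E\sum_ty_{t,v}$.

*One class.* Let $v$ have class $k$. The part of $\mathcal G_k$ reachable from $v$ is a simple multi-DAG, with $\omega(v)$ and $k+1$ in the roles of $D$ and $K$. Let $x^v(\cdot)$ be its mean leader. The surrogate losses of class $k$ in trial $t$ do not depend on that trial's noise in class $k$. Averaging over this noise and applying (2),
$$\mathbb E\,y_{t,v}=\mathbb E\sum_m\gamma_m\,x^v_m(\tilde L_{t-1})\,\tilde\ell_{t,m}\ \le\ \mathbb E\big[x^v(\tilde L_t)\cdot\tilde\ell_t\big].$$
Lemma 9 holds for every realization of the surrogate losses. So every fixed path $p$ from $v$ to $\bot$ satisfies
$$Y_v\ \le\ \sum_{m\in p}\Big(L_{T,m}+\sum_{u\text{ light child of }m}Y_u\Big)+\frac{(c-1)\,\sigma(p)+\omega(v)}{\eta}.\tag{5}$$

*All classes.* Take a derivation of the best multipath $\pi^*$. Discard the subtrees at nodes with $\omega=0$, and cut the rest at the light children. This splits it into paths of the graphs $\mathcal G_k$. Among the starting points of the paths of one class, none lies below another. By (1), their values of $\omega$ add up to at most $D$. Summing (5) over all the paths and using Lemma 6 gives
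$$Y_s\ \le\ L^*+\frac{(c-1)(K+1)D+KD}{\eta}\ \le\ L^*+\frac\Gamma\varepsilon .$$

*The discounts.* Consider an occurrence of a multiedge $m$ with $r_m>0$ in the predicted derivation. Suppose the branch leading to it passes through the classes $k_1>\dots>k_d$. For $i<d$, let $m_i$ be the multiedge at which the branch leaves class $k_i$, and let $m_d=m$. The loss of this occurrence enters $y_s$ with the coefficient $\prod_i\gamma_{m_i}$.

We claim that $\lambda(m_i)\ge k_{i+1}$ for $i<d$. If $m_i$ has no heavy child, its level is $k_i$. If it has one, then by (1) its interval has length at least $2^{k_{i+1}}$, because it also has a light child of class $k_{i+1}$. This proves the claim. Since also $\lambda(m_d)\ge0$,
$$\sum_{i=1}^d\big(k_i+1-\lambda(m_i)\big)\ \le\ k_1+d\ \le\ 2K .$$
Hence $y_{t,s}\ge e^{-8\eta K}\,\pi_t\cdot\ell_t$, which proves (4). The tuning is as in Theorem 10. ∎

## 5. Lower Bounds for Perturbed Leaders

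In this section all ranges are one. A *perturbed leader* plays $\arg\min_\pi\pi\cdot(L_{t-1}+X)$. The distribution of $X$ may depend on the graph and on $T$, but not on the trial or the losses. Since the losses are fixed in advance, we may assume that $X$ is drawn once.

### 5.1 Identically Distributed Perturbations

We first show that a polynomial loss, of the kind found by Cohen and Hazan (2015) for log-concave noise, persists for every continuous i.i.d. noise, however heavy its tails.

**Theorem 14.** *For every $n\ge4$ there is a DAG with $D=2n$ and $O(n^3)$ edges such that, for every even $T\ge\sqrt n$, each perturbed leader with i.i.d. atomless edge perturbations has worst-case regret at least $n^{5/4}\sqrt T/192$.*

**Proof.** A *bundle* is a set of parallel edges. The graph has two parts in series. The first is a chain of $n$ bundles of width $W=4n^2$. The second consists of two parallel *corridors*, each a chain of $n$ bundles of width $n$. Let $\mu$ and $q$ be quantiles of the noise at $1/2$ and $1/W$, and put $\Delta=\mu-q$.

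Suppose that $\Delta\ge n^{1/4}\sqrt T$. In every trial, give loss one to all but one fixed edge in each bundle of the first part, so that $L^*=0$. With probability at least $1/4$, the good edge of a bundle has noise above $\mu$ and some other edge has noise below $q$. The learner then errs in that bundle for at least $\min\{T,\Delta\}$ trials. The regret is at least $n^{5/4}\sqrt T/4$.

Suppose instead that $\Delta<n^{1/4}\sqrt T$. Let $S_1,S_2$ be the sums of the bundle minima of the noise in the two corridors. With probability at least $1-n^2/W-n2^{-n}\ge1/2$, all minima in a given corridor lie in $[q,\mu]$. The sum of the minima clipped to $[q,\mu]$ has variance at most $n\Delta^2/4$. By Chebyshev's inequality, $S_1$ therefore lies in some fixed interval of length $2\sqrt n\,\Delta$ with probability at least $1/4$.

Split this interval into $N\le2\Delta/\sqrt n+1\le3\sqrt T/n^{1/4}$ pieces, each shorter than $n$. Since $S_1,S_2$ are i.i.d., the Cauchy–Schwarz inequality gives
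$$p:=\Pr[|S_1-S_2|<n]\ge\frac1{16N}.$$
Give loss one to all edges of corridor 1 in odd trials and of corridor 2 in even trials. In each pair of trials every path loses $n$, while the learner loses $n/2+n(1+p)/2$ in expectation. The regret is $Tnp/4\ge n^{5/4}\sqrt T/192$. ∎

### 5.2 Arbitrary Perturbations

The *ladder* has a source, a sink, and $n$ layers of two nodes between them, with all edges between consecutive layers. Started from the uniform flow, CH has relative entropy at most $(n+1)\ln4$ to every path. Its regret is therefore $O(n\sqrt T)$ (Koolen et al., 2010). No perturbed leader matches this, even with correlated noise.

**Theorem 15.** *Let $n=2^k\ge2$, and let $T$ be sufficiently large in terms of $n$. Every perturbed leader on the ladder has worst-case regret $R\ge n\sqrt{kT}/600$.*

**Proof.** We may assume that $R\le n\sqrt{kT}$. Identify paths with vectors $z\in\{\pm1\}^n$. Up to a constant, the perturbation of a path has the form
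$$\sum_jh_jz_j+\sum_{j<n}J_jz_jz_{j+1}.$$
Put $a_j=|h_j|+|J_{j-1}|+|J_j|$, where $J_0=J_n=0$. The edges entering layer $j$ can charge any $[0,1]$-valued function of $(z_{j-1},z_j)$. The adversary draws $\tau\in\{\pm1\}^n$ uniformly, and we write $u_j=\tau_jz_j$.

*Step 1: the perturbation is small on average.* Charge $\mathbf 1[u_j=-1]$ at every position in every trial, so that $L^*=0$. Given the perturbation, with probability at least $1/8$ all terms containing $z_j$ are nonnegative at $z=\tau$. In that event, as long as $t-1<2a_j$, any path with $u=1$ at $j$ and its neighbors is improved by flipping $z_j$. So the leader is charged at $j$ or at a neighbor in at least $\min\{a_j,T\}$ trials. Each charge is counted at most three times, whence
$$\sum_j\mathbb E\min\{a_j,T\}\le24R .$$

*Step 2: some length scale has little noise.* Let $Q=1+\lfloor1000R/(nk)\rfloor$. For large $T$ we have $100n^2Q<T$. For any $b\ge0$, summing two geometric series gives
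$$\sum_{i=1}^k2^i\min\{1,\,b^2/(2^iQ)^2\}\le4b/Q .$$
Apply this with $b=\min\{a_j,T\}$. As $nQ<T$, there is $w\in\{2,4,\dots,n\}$ with
$$\frac wn\sum_j\mathbb E\min\Big\{1,\frac{a_j^2}{(wQ)^2}\Big\}\ \le\ \frac{96R}{nkQ}\ \le\ \frac1{10}.\tag{6}$$

Split the positions into groups of $w$ consecutive ones. Call the first position of each group a *pin* and the others *free*. For a group, let $F$ be the sum, at $z=\tau$, of the perturbation terms containing exactly one of its free positions. These terms are orthogonal as functions of $\tau$, so $\mathbb E_\tau F^2$ is at most the sum of $a_j^2$ over the group.

Call the group *good* if $|F|\le wQ$, and $a_j\le wQ$ at all its positions and at the next pin, if any. By Chebyshev's inequality, the probability that it is not good is at most the sum of $\mathbb E\min\{1,a_j^2/(wQ)^2\}$ over those positions. By (6), the expected fraction of good groups is at least $4/5$.

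*Step 3: the losses.* For $\lceil T/4\rceil$ trials, charge $\mathbf 1[u_j=-1]$ at the pins and $\mathbf 1[u_{j-1}\ne u_j]$ at adjacent free positions. Let $\ell^\pm$ charge $\mathbf 1[u_j=\pm1]$ at each free position. All paths have the same loss under $\ell^++\ell^-$. So after further trials with $\theta$ more copies of $\ell^+$ than of $\ell^-$, the leader $\pi(\theta)$ depends on those trials only through $\theta$.

The adversary draws $\theta$ uniformly from $\{-5Q,\dots,5Q-1\}$ and reaches it in $|\theta|$ trials. It then plays the pair $(\ell^+,\ell^-)$ exactly $\lceil T/4\rceil$ times, and fills the remaining trials with zeros.

Consider a good group and any $|\theta|\le5Q$. The leader has $u=1$ at the adjoining pins and a common value of $u$ on the free positions. Indeed, repairing a violation saves at least $T/4$ and costs at most $7n^2Q$. The common value $+1$ costs $2F+\theta(w-1)$ more than the value $-1$. Since $|2F|\le4Q(w-1)$, the leader takes $+1$ at $\theta=-5Q$ and $-1$ at $\theta=5Q$. Bounding the other groups trivially,
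$$\mathbb E\,\ell^+\cdot\big(\pi(-5Q)-\pi(5Q)\big)\ \ge\ (w-1)\,\frac nw\Big(\frac45-\frac15\Big)\ \ge\ \frac{3n}{10}.$$

*Step 4: the regret.* Let $\Phi_t=\min_\pi\pi\cdot(L_t+X)$. Each gap $\pi_t\cdot\ell_t-(\Phi_t-\Phi_{t-1})$ is nonnegative. Since $\Phi_T-\Phi_0\ge L^*$, the regret is at least the sum of the gaps. The two gaps of a pair $(\ell^+,\ell^-)$ add up to $\ell^+\cdot(\pi(\theta)-\pi(\theta+1))$. Averaging over $\theta$ telescopes, and yields
$$R\ \ge\ \frac T4\cdot\frac{3n}{10}\cdot\frac1{10Q}.$$
For large $T$ this rules out $Q=1$. Hence $Q\le2000R/(nk)$, and $R^2\ge3n^2kT/800000$. ∎

## 6. Applications

All six multi-DAGs studied by Rahmanian et al. (2017) are simple, so Ruler FPL applies to each of them.

### 6.1 Binary Search Trees

**The Dynamic Programming Representation.** The nodes are intervals of the $n$ keys. A multiedge chooses the root of an interval, and its children are the two remaining subintervals. Its loss is the search probability of the interval, so the loss of a tree is its average search cost. Here $D=n$ and the size is $O(n^3)$.

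**Regret Bound.** A balanced tree shows that we may take $\bar L=T\lceil\log_2(n+1)\rceil$. We can also charge the learner for restructuring its tree. For this version, Kalai and Vempala (2005) obtained regret $O(n\sqrt{nT})$.

**Corollary 16.** *The expected search cost of Ruler FPL, plus its expected number of rotations, exceeds the cost of the best fixed BST by $O(\sqrt{nT}\log^2n+n\log^3n)$.*

**Proof.** By Theorems 10 and 11, it suffices to turn a tree $\pi$ into a tree $\pi'$ with at most $2|\pi\setminus\pi'|$ rotations. Cut both trees above every node whose key interval occurs in both. The resulting pieces pair up, with equal key sets. A piece with $p$ keys can be turned into its partner with at most $2p-2$ rotations (Culik and Wood, 1982). Its $p-1$ nodes other than the top one correspond to multiedges of $\pi\setminus\pi'$. ∎

### 6.2 Other Dynamic Programs

**Matrix-Chain Multiplication.** After dividing the costs by the cube of the largest dimension, all ranges are one. We have $D=n-1$ and size $O(n^3)$, and Theorem 10 applies.

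**$k$-Sets.** Edges that skip an element never carry loss, so we give them range zero. Then $D=k$, although every path has $n$ edges.

**Knapsack, Rod Cutting and Weighted Interval Scheduling.** These are longest-path problems with $D\le n$. Their sizes are $O(nC)$, $O(n^2)$ and $O(n)$ respectively, where $C$ is the knapsack capacity. The remark on gains applies directly, without padding the paths to a common length.

## 7. Conclusions and Future Work

Every min-sum dynamic program can be learned online in the time needed to evaluate its recurrence, with regret whose leading term is within a factor $O(\log D)$ of the Component Hedge bound. Table 1 compares the results.

| Problem | EH | CH | Ruler FPL | Our time per trial |
|---|---|---|---|---|
| BSTs, matrix chains | $n$ | $\sqrt{n\log n}$ | $\sqrt n\log^{3/2}n$ | $n^3$ |
| Knapsack | $n$ | $\sqrt{n\log nC}$ | $\sqrt{n\log nC}\,\log n$ | $nC$ |
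| $k$-sets | $\sqrt{k\log n}$ | $\sqrt{n\log n}$ | $\sqrt{k\log n}\,\log 2k$ | $nk$ |
| Rod cutting | $n$ | $\sqrt{n\log n}$ | $\sqrt n\log^{3/2}n$ | $n^2$ |
| Interval scheduling | $n$ | $\sqrt{n\log n}$ | $\sqrt n\log^{3/2}n$ | $n$ |

*Table 1: Order of the coefficient of $\sqrt{L^*}$ in the regret bounds. The EH and CH columns are as reported by Rahmanian et al. (2017). For the three maximization problems, our coefficient multiplies $\sqrt{G^*}$. Both $L^*$ and $G^*$ are at most $nT$.*

Several questions remain.

- Theorem 15 shows that perturbed leaders must lose some power of $\log D$, but we have not determined the exact power. We also do not know whether another kind of linear-time algorithm can match CH up to a constant.
- Our semi-bandit algorithm uses up to $|M|+1$ expected solver calls per trial. A constant number may suffice.
- The solver must accept arbitrary costs on the multiedges. Speed-ups that rely on special costs, such as the quadratic-time algorithm for optimal BSTs, do not carry over.
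- In a Markov decision process with random transitions, one action can have many successors of the same class, so the argument of Section 4 does not apply. It would be interesting to obtain the optimal dependence on the horizon there with one sweep per episode.
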